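\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf The convergence time of a game theoretic network allocation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the peer-to-peer storage algorithm of Fagnani and Franci, a log-linear learning rule with hard capacity constraints. Under a strict Hall condition, they proved that it converges to the Gibbs measure of the objective, but gave no rate. Suppose that there are $n$ data atoms, that degrees are at most $\Delta$, that increments of the objective are at most $L$, and that Hall's condition holds with a factor $1+\eps$ to spare. For discretely concave objectives and every inverse noise $\gamma$, we prove convergence in time $(2+\eps n)^{O((\log\Delta+\gamma L)/\eps)}$. The exponent is optimal up to an absolute constant, and concavity cannot be dropped. For separable concave objectives and bounded capacities, a nearly optimal value is reached in a time independent of the size of the network. We also replace the strict Hall condition by a necessary and sufficient one.
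\end{abstract}

\section{Introduction}

In a cooperative storage system, the members of a network keep each other's backups. Nobody supervises the placement of the data, and a full disk accepts nothing more. A member whose neighbors are all full must therefore wait until others, possibly far away, move their own data and make room.

Fagnani and Franci \cite{FF} model this situation as a potential game and let the units play a noisy best response. They show that the allocation is almost surely completed whenever Hall's condition holds. If the condition holds strictly, the process converges to the Gibbs measure of the objective, which concentrates on the optimal allocations as the noise vanishes. Both results are asymptotic. The evidence in \cite{FF} that the algorithm is fast, and stays fast on large networks, is numerical.

In this paper we give a finite time analysis of the same algorithm. The relevant parameter is the \emph{slack}: the fraction $\eps$ by which all demands can grow before Hall's condition fails. With $n$ atoms, the strict condition of \cite{FF} says that the slack is at least $1/n$. For the algorithm that moves one atom at a time, our main result (Theorem \ref{main}) is that a time
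\begin{equation}\label{intro}
(2+\eps n)^{O((\log\Delta+\gamma L)/\eps)}
\end{equation}
suffices (i) to complete the allocation, for every objective, and (ii) to approach the Gibbs measure in total variation, for every discretely concave objective. Here $\Delta$ bounds the degrees, $L$ bounds the increments of the objective, and $\gamma$ is the inverse noise. For fixed parameters the time is polynomial, on every graph and at every noise level. We prove a matching lower bound on the exponent, for both (i) and (ii). In particular, the hypothesis of \cite{FF} alone allows exponential times.

Two further results complete the picture. Theorem \ref{exact} identifies exactly the networks on which the conclusion of \cite{FF} holds. Theorem \ref{scale} shows that, for separable concave objectives and bounded capacities, a bounded number of activations per unit gives any prescribed accuracy per atom, however large the network is. This proves, for concave objectives, a form of the scalability observed in \cite{FF}.

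After a review of the literature, Sections \ref{model} and \ref{algo} describe the model and the algorithm. Section \ref{analysis} contains the three theorems. Section \ref{examples} shows by examples that (\ref{intro}) is sharp and that concavity is needed. Section \ref{concl} lists what remains open.

\subsection{Related Work}

The model was developed in \cite{FFG,FF}. For general potential games, the finite time bounds on log-linear learning in \cite{MOK} are exponential in the number of players. Polynomial bounds are known under structural assumptions, such as interchangeable players \cite{SS}. Kleer \cite{Kl} applied discrete convexity and log-concave polynomials to congestion games. He obtained rapid mixing for extension parallel games when players may also swap strategies, and a sampler for certain capacitated games in which every player can use every resource. Recently OpenAI \cite{OA} and Chen and Liu \cite{CL} gave approximation schemes for counting common bases of two matroids, and \cite{CL} also covers contingency tables with log-concave weights. These are centralized algorithms; that of \cite{CL} relaxes the constraints and learns correcting weights. They do not bound the running time of the present process, which never violates a capacity and can be exponentially slow even for a constant objective.

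We borrow several ideas. That expansion gives short augmenting paths, and that these control the number of nearly perfect matchings, goes back to \cite{JS,JV}; see also \cite{GK}. Variance inequalities restricted to feasible configurations, and their proof by recursive transport, come from recent work on permanents and common bases \cite{CVY,OA}. We claim no novelty for Proposition \ref{transport}, which is of this type, but we prove it in the form we need. The use of entropy dissipation before mixing is due to Holley \cite{Ho}. It was developed as an algorithmic tool in \cite{LMRRW}, and gives size-independent time averages for coordination games in \cite{HRT}. Finally, Theorem \ref{exact} is elementary and is related to the Dulmage--Mendelsohn decomposition \cite{DM} and to the reconfiguration of matchings \cite{Ito,Wd}.

\section{The storage model}\label{model}

Let $\mc G=(\mc X,\mc E)$ be a directed graph. Unit $x$ owns $\alpha_x\in\N$ atoms of data and offers $\beta_x\in\N$ places. It is a \emph{user} if $\alpha_x>0$ and a \emph{resource} if $\beta_x>0$, and it may be both. A link $(x,y)$ allows $x$ to store data in $y$. We discard the links that do not go from a user to a resource, and then the isolated units that are not users. We write $N_x$ for the out-neighborhood of $x$, $N(D)=\bigcup_{x\in D}N_x$, and $\alpha(D)$, $\beta(D)$ for sums over $D$. The number of atoms is $n=\alpha(\mc X)\geq1$, and $\Delta\geq2$ bounds all in- and out-degrees.

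For $W\in\N^{\mc E}$, let $W^x$ and $W_y$ be the row and column sums. The symbol $\|W\|$ denotes the $\ell_1$ norm, and $e_{xy}$ is a unit matrix. The set $\mc W_p$ of \emph{partial allocations} is defined by $W^x\leq\alpha_x$ and $W_y\leq\beta_y$ for all $x,y$. The set $\mc W$ of \emph{allocations} consists of those with $\|W\|=n$. A resource is \emph{full} if $W_y=\beta_y$. A link $(x,y)$ is \emph{open} if $W^x<\alpha_x$ and $y$ is not full.

\subsection{Slack and depth}

By Hall's theorem, $\mc W\neq\emptyset$ if and only if $\alpha(D)\leq\beta(N(D))$ for every set $D$ of users. We always assume this, so that $|\mc X|\leq2\Delta n$. The network has \emph{slack} $\eps\in(0,1]$ if
\begin{equation}\label{slack}
(1+\eps)\,\alpha(D)\leq\beta(N(D))\quad\text{for every set $D$ of users.}
\end{equation}
The hypothesis of \cite{FF}, strict inequality in Hall's condition for nonempty $D$, is equivalent to (\ref{slack}) with $\eps=1/n$.

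Let $\mc B$ be the bipartite graph of links between users and resources, in which a unit with both roles appears twice. For $W\in\mc W_p$, the directed graph $\mc H_W$ has the same vertices, an arc $x\to y$ for every link, and an arc $y\to x$ whenever $W_{xy}>0$. A \emph{chain} of length $l\geq0$ is a path $y_0\to x_0\to y_1\to\dots\to y_l$ in $\mc H_W$ without repeated vertices. A \emph{cycle} is defined likewise, with $y_l=y_0$ and $l\geq2$. We identify either with the sum of its \emph{transfers} $e_{x_iy_{i+1}}-e_{x_iy_i}$. The \emph{depth} of a resource is the least length of a chain from it to a resource that is not full, or $\infty$ if there is none.

\begin{lemma}\label{depth}
Assume (\ref{slack}) and let $W\in\mc W_p$. The resources of depth greater than $j$ have total capacity at most $n(1+\eps)^{-j}$. All depths are at most
\[
r=\lfloor 3\eps^{-1}\log_2(2+\eps n)\rfloor .
\]
\end{lemma}
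\begin{proof}
Let $Y_j$ be the set of resources of depth at least $j$, and $D$ the set of users with an atom in $Y_{j+1}$. The resources in $Y_{j+1}$ are full and $N(D)\subseteq Y_j$. Hence
\[
(1+\eps)\beta(Y_{j+1})\leq(1+\eps)\alpha(D)\leq\beta(Y_j).
\]
As $\beta(Y_1)\leq n$, the first claim follows. Put $j_0=\lceil\eps^{-1}\log_2(2+\eps n)\rceil$. Since $1+\eps\geq2^\eps$, we have $\beta(Y_{j_0+1})<1/\eps$. The integers $\beta(Y_j)$ decrease strictly until they vanish, so no depth exceeds $\lfloor j_0+1/\eps\rfloor\leq r$.
\end{proof}

\subsection{The objective functional}

As in \cite{FF}, the objective is
\[
\Psi(W)=f(W)+g(W),\qquad f(W)=\sum_xf_x(W_{x\cdot}),\quad g(W)=\sum_yg_y(W_{\cdot y}),
\]
where $f_x$ and $g_y$ are defined on the nonnegative integer vectors of sum at most $\alpha_x$ and $\beta_y$, respectively. Put $\Psi^*=\max_{\mc W}\Psi$. Let $L$ bound the absolute change of any $f_x$ or $g_y$ when one atom is added. Then $|\Psi(W)-\Psi(W')|\leq2L\|W-W'\|$.

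A function $\phi:\mathbb Z^k\to\R\cup\{-\infty\}$ is \emph{M$^\natural$-concave} if, for $v,v'$ in its domain and $i$ with $v_i>v'_i$,
\[
\phi(v)+\phi(v')\leq\phi(v-e_i+e)+\phi(v'+e_i-e)
\]
holds for $e=0$ or for some $e=e_j$ with $v_j<v'_j$. It is \emph{M-concave} if, in addition, the coordinate sum is constant on its domain. Both classes are closed under direct sums, restriction to boxes, and reflections $v\mapsto a-v$. Fixing the coordinate sum of an M$^\natural$-concave function gives an M-concave one \cite[Chapter 6]{Mu}.

We call $\Psi$ \emph{concave} if all $f_x$ and $g_y$ are M$^\natural$-concave. This includes the \emph{separable concave} objectives
\begin{equation}\label{sep}
\Psi(W)=\sum_{x,y}\phi_{xy}(W_{xy})+\sum_y\psi_y(W_y),
\end{equation}
where $\phi_{xy},\psi_y$ are concave functions, extended to $\N$ with increments of absolute value at most $L$. The main example of \cite{FF},
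\begin{equation}\label{quad}
\Psi(W)=C^{all}\|W\|+C^{agg}\sum_{x,y}W_{xy}^2-\sum_yC_y^{con}W_y^2,\qquad C_y^{con}>0,
\end{equation}
is of this form when $C^{agg}\leq0$.

\section{The game and the algorithm}\label{algo}

The utilities $U_x(W)=f_x(W_{x\cdot})+\sum_{y\in N_x}g_y(W_{\cdot y})$ define a game with potential $\Psi$. Units switch on, switch off, and activate according to independent Poisson clocks. We choose the time unit so that all rates lie in an interval $[\nu,1]$, with $\nu>0$. The vector $\xi\in\{0,1\}^{\mc X}$ records which units are on, and its invariant law $\pi$ is a product measure.

A user $x$ that activates while on chooses from a set $\mc M_x(W,\xi)\subseteq\mc W_p\setminus\{W\}$. Its elements $W'$ differ from $W$ only in row $x$, at resources that are on. They are \emph{allocation moves} if $\|W'\|>\|W\|$ and \emph{distribution moves} if $\|W'\|=\|W\|$; no move decreases $\|W\|$. A \emph{step} transfers one atom of a user to another of its resources that is not full. The family is \emph{admissible} if:
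\begin{enumerate}
\item[(i)] when $(x,y)$ is open and $y$ is on, it contains $W+ke_{xy}$ for some $k\geq1$;
\item[(ii)] it contains all steps of $x$ between resources that are on;
\item[(iii)] $W\in\mc M_x(W',\xi)$ for every distribution move $W'\in\mc M_x(W,\xi)$.
\end{enumerate}
In \cite{FF}, (iii) is required only on $\mc W$, but all three families proposed there satisfy it on $\mc W_p$. We fix an admissible family.

Let $\gamma\geq0$ and $Z_x(W,\xi)=\sum_{W'\in\mc M_x(W,\xi)}e^{\gamma U_x(W')}$. An allocation move and a distribution move are chosen with respective probabilities
\[
\frac{e^{\gamma U_x(W')}}{Z_x(W,\xi)},\qquad\frac{e^{\gamma U_x(W')}}{\max\{Z_x(W,\xi),Z_x(W',\xi)\}}.
\]
With the remaining probability nothing happens. This defines a Markov process $(W(t),\xi(t))$, whose rates we call $\Lambda$. Put
\[
w(W)=e^{\gamma\Psi(W)},\qquad\rho(W,\xi)=w(W)\pi(\xi),\qquad K=\Delta e^{\gamma L}.
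\]
Since $\Psi$ is a potential, switchings and distribution moves are in detailed balance with $\rho$. The \emph{Gibbs measure} $\mu_\gamma$ is the probability on $\mc W$ proportional to $w$.

Let $p$ be the least probability that the rule gives to a move. For the \emph{single-atom} family, used in most simulations of \cite{FF}, there are at most $\Delta^2$ options, at mutual distance at most $4$. Hence $p\geq K^{-8}$. For any family, if all $\alpha_x\leq b$, then $p\geq(b+1)^{-\Delta}e^{-4\gamma bL}$.

\section{Analysis of the algorithm}\label{analysis}

We first determine which allocations communicate. We then bound the time needed to complete the allocation and to reach the Gibbs measure. Last, we study the value of the objective before that time.

\subsection{Ergodicity}

We use flow decomposition in the following standard form. If $W,W'\in\mc W_p$ have the same row sums, then
\begin{equation}\label{decomp}
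W'-W=C_1+\dots+C_k,
\end{equation}
where each $C_i$ is a cycle or a chain of $\mc H_W$ whose nonzero entries and column sums have the same signs as those of $W'-W$. The total length is $\|W'-W\|/2$. Adding any subfamily to $W$ gives a partial allocation in which each remaining $C_i$ is still a cycle, or a chain whose last resource is not full.

\begin{lemma}\label{rotate}
Let $W\in\mc W_p$, and let $C$ be a chain or cycle of $\mc H_W$ of length $l$. If $C$ is a chain whose last resource is not full, then $W+C$ is reached from $W$ in $l$ steps. If $C$ is a cycle through a resource of depth at most $j$, it is reached in at most $l+2j$ steps. The steps use the links of $C$ and, for a cycle, of one chain of length at most $j$ starting on $C$. Along the way, no entry differs from that of $W$ by more than $2$.
\end{lemma}
\begin{proof}
For a chain, perform the transfers from the last to the first. The same works for a cycle in which $y_0$ is not full.

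If all resources of the cycle are full, take a shortest chain from one of them to a resource that is not full. Number the cycle so that this chain starts at $y_0$. Its other resources $z_1,\dots,z_t$, $t\leq j$, lie off the cycle. Execute the chain; its final step parks an atom from $y_0$ in $z_1$. Perform the transfers of the cycle from the last to the second, which frees a place in $y_1$. If the parked atom belongs to $x_0$, move it to $y_1$. Otherwise perform the first transfer of the cycle and return the parked atom to $y_0$. In both cases $z_1$ now has a free place, and we undo the other $t-1$ steps of the chain.
\end{proof}

A set $D$ of users is \emph{tight} if $\alpha(D)=\beta(N(D))$. A resource is \emph{frozen} if it lies in $N(D)$ for a tight $D$.

\begin{theorem}\label{exact}
In every allocation, the frozen resources are those of infinite depth. Two allocations communicate if and only if their frozen columns coincide. The following are equivalent:
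\begin{enumerate}
\item[(a)] the process is ergodic on $\mc W\times\{0,1\}^{\mc X}$;
\item[(b)] for every $\Psi$ and every initial state, the law of $W(t)$ concentrates on the optimal allocations as $t\to\infty$ and then $\gamma\to\infty$;
\item[(c)] for some, equivalently every, $W\in\mc W$, no cycle of $\mc H_W$ contains a frozen resource.
\end{enumerate}
\end{theorem}
\begin{proof}
If $D$ is tight, every allocation fills $N(D)$ with the atoms of $D$. No chain leaves $N(D)$, so its resources have infinite depth. Conversely, let $Y$ be the set of resources of infinite depth and $D$ the set of users with an atom in $Y$. Then $N(D)=Y$, and $Y$ is filled by exactly the atoms of $D$. So $D$ is tight.

A move within $\mc W$ changes at most one entry of a frozen column and preserves its sum, hence preserves the column. If $W$ and $W'$ have the same frozen columns, the terms of (\ref{decomp}) avoid the frozen resources, and Lemma \ref{rotate} executes them one after another. This proves the second claim.

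Fix $W\in\mc W$. A cycle $C$ through a frozen resource gives an allocation $W+C$ with different frozen columns. Conversely, if $W'$ differs from $W$ in a frozen column, some term of (\ref{decomp}) contains that resource. It is a cycle, since the depth is infinite. Thus (a) and (c) are equivalent.

The process reaches $\mc W$ almost surely \cite[Section 4]{FF}. Under (a), detailed balance then gives convergence to $\mu_\gamma$, and (b) follows. If (a) fails, there are allocations with $W'_{xy}>W_{xy}$ and $y$ frozen. For the objective $V\mapsto V_{xy}$, the process started at $W$ never reaches an optimum.
\end{proof}

\noindent{\bf Remark:} Condition (c) can be checked by graph search from one allocation. It is weaker than the strict Hall condition, which says that no resource is frozen. For instance, start from a network with positive slack and add a user linked only to a new resource of the same size. Then (c) holds, whichever old users are also linked to that resource.

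\subsection{Completion time}

From now on we assume (\ref{slack}), and $O(\cdot)$ hides absolute constants. Bernoulli's inequality gives $n\leq(2+\eps n)^{1/\eps}\leq K^r$. Hence every fixed polynomial in $n,|\mc X|,r,K$ is $K^{O(r)}$. Since $|\mc W_p|\leq(\Delta+1)^n$, every state $s=(W,\xi)$ satisfies
\begin{equation}\label{Gamma}
\log\frac{\sum_{s'}\rho(s')}{\rho(s)}\leq\Gamma:=n\log(\Delta+1)+4\gamma Ln+|\mc X|\log\frac2\nu\leq\frac{K^{O(r)}}{\nu}.
\end{equation}

For a real function $u$ of the state, write $u_W=u(W,\cdot)$, and let $|\cdot|$ be the norm of $L^2(\pi)$. Define
\[
\mc D(u)=\frac12\sum\rho(s)\Lambda_{ss'}(u(s)-u(s'))^2,\qquad\mc A(u)=\sum\rho(s)\Lambda_{ss'}u(s)^2.
\]
The first sum runs over switchings and distribution moves, and the second over allocation moves. We compare these forms with
\[
\mc D_0(u)=\sum_{\text{steps }W\to W'}w(W)|u_W-u_{W'}|^2,\qquad\mc A_0(u)=\sum_W\sum_{(x,y)\text{ open}}w(W)|u_W|^2.
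\]

\begin{lemma}\label{onoff}
$\mc D_0(u)+\mc A_0(u)\leq p^{-1}(K/\nu)^{O(1)}(\mc D(u)+\mc A(u))$.
\end{lemma}
\begin{proof}
Let $\nabla_iv(\xi)$ be the change of $v\in L^2(\pi)$ when unit $i$ switches. Given a set $I$ of at most three units, switch them on one at a time. Each configuration met arises from at most $8$ initial ones, and the values of $\pi$ differ by a factor at most $\nu^{-3}$. By Cauchy--Schwarz,
\[
|v|^2\leq32\nu^{-3}\Big(|v\,\mathbf 1_{\{I\text{ on}\}}|^2+\sum_{i\in I}|\nabla_iv|^2\Big).
\]
For a step, apply this to $v=u_W-u_{W'}$ and the units involved. For an open link, apply it to $v=u_W$ and the ends of the link. Multiply by $w(W)$ and sum.

When $I$ is on, the corresponding move has rate at least $\nu p$. So the first terms in the parentheses add up to at most $2(\mc D+\mc A)/(\nu p)$. For the others, use $|\nabla_i(u_W-u_{W'})|^2\leq2|\nabla_iu_W|^2+2|\nabla_iu_{W'}|^2$. Each pair $(W,i)$ occurs $O(\Delta^2)$ times, a step changes $w$ by a factor at most $e^{4\gamma L}$, and
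\begin{equation}\label{switch}
\sum_{W,i}w(W)|\nabla_iu_W|^2\leq2\mc D(u)/\nu .
\end{equation}
This proves the lemma.
\end{proof}

Along any sequence of steps $W_0\to\dots\to W_l$ we have
\begin{equation}\label{path}
|u_{W_0}|^2\leq2|u_{W_l}|^2+2l\sum_{i<l}|u_{W_i}-u_{W_{i+1}}|^2.
\end{equation}

\begin{proposition}\label{complete}
For every $\Psi$ and every initial state, the expected time to reach $\mc W$ is at most $p^{-1}(K^r/\nu)^{O(1)}$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the set of states with a given vector of row sums other than $\alpha$. Kill the process at its first allocation move. The negative of its generator on $\Omega$ is self-adjoint in $L^2(\rho)$, with quadratic form $\mc D+\mc A$.

For each $W$ with these row sums, choose a user with $W^x<\alpha_x$, a resource $y\in N_x$, and a shortest chain from $y$ to a resource that is not full. By Lemmas \ref{depth} and \ref{rotate}, executing the chain opens $(x,y)$ in at most $r$ steps. Every state $W_i$ on the way has $w(W)\leq e^{4\gamma Lr}w(W_i)$. Moreover $W$ is determined by $W_i$, the index $i$ and the chain. Thus a given state lies on at most $(r+1)^2|\mc X|\Delta^{2r}$ routes. Summing (\ref{path}) with weights $w(W)$ gives, for $u$ supported on $\Omega$,
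\[
\sum_Ww(W)|u_W|^2\leq K^{O(r)}(\mc D_0(u)+\mc A_0(u)).
\]
By Lemma \ref{onoff}, the least eigenvalue $\lambda$ satisfies $1/\lambda\leq p^{-1}(K^r/\nu)^{O(1)}$. The probability of surviving until time $t$ from $s$ is at most $(\rho(\Omega)/\rho(s))^{1/2}e^{-\lambda t}\leq e^{\Gamma-\lambda t}$. So the expected wait for an allocation move is at most $(\Gamma+1)/\lambda$. At most $n$ such moves occur.
\end{proof}

\subsection{Convergence to the Gibbs measure}

We proceed in two stages. A variance inequality is first obtained in a larger space, where one capacity may be exceeded by one atom. The slack is then used to simulate that space by legal steps.

We need the following facts on Lorentzian polynomials, a class of homogeneous polynomials with nonnegative coefficients \cite[Sections 2 and 3]{BH}.
\begin{enumerate}
\item[(L1)] The class is closed under products, nonnegative linear substitutions, and derivatives in nonnegative directions.
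\item[(L2)] The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.
\item[(L3)] Every Lorentzian polynomial is a limit of Lorentzian polynomials with all coefficients positive, and its multi-affine part is Lorentzian.
\item[(L4)] If $\phi$ is M-concave with domain in $\N^k$, then $\sum_ve^{\phi(v)}z^v/v!$ is Lorentzian.
\item[(L5)] The class is closed under polarization. For a variable $z$ of degree at most $a$, this replaces $z^k$ by the $k$-th elementary symmetric polynomial in $a$ new variables, divided by $\binom ak$.
\end{enumerate}

Consider $m$ disjoint \emph{slots}, slot $t$ consisting of two elements $t_0,t_1$. Let $\mc T$ be the family of sets with one element in each slot. For $s\neq t$, let $\mc T_{st}$ be the family of sets with no element in slot $s$, two in slot $t$, and one in every other slot. Let $\mc S$ be the union of all these families. We write $S\sim S'$ if the two sets differ by the exchange of one element.

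\begin{proposition}\label{transport}
Let $P=\sum_SF(S)z^S$ be a multi-affine Lorentzian polynomial of degree $m$ in these $2m$ variables, with $F(\mc T)>0$. Let $u:\mc S\to\R$ have $F$-weighted mean $\bar u$ on $\mc T$. Then
\[
\sum_{S\in\mc T}F(S)(u(S)-\bar u)^2\leq2m\sum_{\{S,S'\}\subseteq\mc S,\ S\sim S'}\min\{F(S),F(S')\}(u(S)-u(S'))^2.
\]
\end{proposition}
\begin{proof}
By (L3) we may assume that $F(S)>0$ whenever $|S|=m$. Put $Z=F(\mc T)$ and $Z_{st}=F(\mc T_{st})$. To \emph{contract} slot $t$ means to apply $\partial_{t_0}+\partial_{t_1}$ and then set both its variables to zero.

\emph{Choice of a slot.} Take distinct slots $t,s,q$ and contract all others. Identify the two variables of $t$, and those of $s$. Apply $\partial_{q_0}+\partial_{q_1}$ and set $z_{q_1}=0$. We obtain a Lorentzian quadratic with Hessian
\[
\begin{pmatrix}2Z_{st}&Z&Z_{sq}\\Z&2Z_{ts}&Z_{tq}\\Z_{sq}&Z_{tq}&0\end{pmatrix}.
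\]
By (L2), its determinant $2ZZ_{sq}Z_{tq}-2Z_{st}Z_{tq}^2-2Z_{ts}Z_{sq}^2$ is nonnegative. Hence $Z_{ts}Z_{sq}\leq ZZ_{tq}$. The same construction with two slots gives $4Z_{st}Z_{ts}\leq Z^2$. So the relation $Z_{ts}>Z$ between $t$ and $s$ is a strict partial order. Numbering a minimal slot first, we have $Z_{t1}\leq Z$ for all $t\geq2$.

\emph{Transport.} Split $\mc T$ according to the element $1_0$ or $1_1$ chosen in slot $1$. Let $Z_0,Z_1$ be the weights of the two parts, and $\bar u_0,\bar u_1$ the means of $u$ on them. Let $B$ range over the sets with one element in each of the slots $2,\dots,m$ and none in slot $1$. We define numbers $h_i(B)$, for $i\notin B$, slot by slot. For $i$ in slot $t$, the number will depend only on the choices of $B$ in slots $2,\dots,t$. Put
\[
D_t(B)=\sum_{i\notin B\text{ in slots }1,\dots,t}F(B+i)h_i(B).
\]
We maintain $\sum_{B\supseteq\tau}D_t(B)=0$ for every choice $\tau$ in slots $2,\dots,t$.

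Start with $h_{1_0}=1/Z_0$ and $h_{1_1}=-1/Z_1$. For $t\geq2$ and a choice $\tau$ in slots $2,\dots,t-1$, put
\[
d_\tau=\sum_{B\supseteq\tau+t_0}D_{t-1}(B)=-\sum_{B\supseteq\tau+t_1}D_{t-1}(B),\qquad k_\tau=\sum_{B\supseteq\tau+t_0}F(B+t_1).
\]
Set $h_{t_1}(B)=-d_\tau/k_\tau$ if $B\supseteq\tau+t_0$, and $h_{t_0}(B)=d_\tau/k_\tau$ if $B\supseteq\tau+t_1$. This preserves the invariant, so $D_m(B)=0$ for every $B$. Let $i_B$ maximize $F(B+i)$. Then
\[
\bar u_0-\bar u_1=\sum_B\sum_{i\notin B}F(B+i)h_i(B)\big(u(B+i)-u(B+i_B)\big).
\]
Indeed, the terms $u(B+i_B)$ vanish because $D_m(B)=0$, and each set of $\mc T_{1t}$ occurs twice as $B+i$, with opposite coefficients. By Cauchy--Schwarz,
\begin{equation}\label{CS}
(\bar u_0-\bar u_1)^2\leq\Sigma_1\sum_B\sum_{i\notin B}F(B+i)h_i(B)^2,
\end{equation}
where $\Sigma_1$ is the part of the sum over pairs in the statement for which $S\cap S'$ misses slot $1$.

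\emph{Cost of the transport.} Slot $1$ contributes $Z/(Z_0Z_1)$ to the double sum in (\ref{CS}), and slot $t\geq2$ contributes $\sum_\tau2d_\tau^2/k_\tau$. Differentiate $P$ in the elements of $\tau$ and contract the slots after $t$. The result is a Lorentzian quadratic; call its Hessian $H_\tau$. Let $h$ be the vector of the numbers $h_i$ in the slots before $t$, extended by zero to $t_0,t_1$. Then
\[
(H_\tau h)_{t_0}=d_\tau,\qquad(H_\tau h)_{t_1}=-d_\tau,\qquad(H_\tau)_{t_0t_1}=k_\tau,
\]
and the diagonal of $H_\tau$ vanishes. So $v=h+(d_\tau/k_\tau)(e_{t_0}-e_{t_1})$ is $H_\tau$-orthogonal to $e_{t_0}$ and $e_{t_1}$. The form is positive on $e_{t_0}+e_{t_1}$, and therefore (L2) gives
\[
0\geq v^\top H_\tau v=h^\top H_\tau h+2d_\tau^2/k_\tau .
\]
Now $\sum_\tau h^\top H_\tau h=2\sum_{B'}\sum_{\{i,j\}}F(B'+i+j)h_ih_j$. Here $B'$ has one element in each slot other than $1$ and $t$, and $i,j\notin B'$ lie in slots before $t$. Suppose that the later element $j$ is not in slot $1$. Exchanging $j$ with its partner in $B'$ preserves $B'+i+j$ and $h_i$, and reverses the sign of $h_j$. Such terms cancel. Only the pair $\{1_0,1_1\}$ remains, so the total is $-2Z_{t1}/(Z_0Z_1)$. Slot $t$ thus contributes at most $2Z/(Z_0Z_1)$, and
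\[
\frac{Z_0Z_1}{Z}(\bar u_0-\bar u_1)^2\leq2m\,\Sigma_1 .
\]

\emph{Induction.} The left side of the statement is this last quantity plus the corresponding variances within the two parts of $\mc T$. These vanish if $m=1$. Otherwise they are bounded by induction, applied to $\partial_{1_0}P|_{z_{1_1}=0}$ and $\partial_{1_1}P|_{z_{1_0}=0}$. The three bounds use disjoint families of pairs $\{S,S'\}$.
\end{proof}

\begin{proposition}\label{poincare}
Let $\Psi$ be concave, and let $u:\mc W\to\R$ have mean $\bar u$ under $\mu_\gamma$. Then
\[
\sum_{W\in\mc W}w(W)(u(W)-\bar u)^2\leq K^{O(r)}\sum_{\text{\rm steps }W\to W'\text{ \rm in }\mc W}w(W)(u(W)-u(W'))^2.
\]
\end{proposition}
\begin{proof}
\emph{Lifting.} Put $a_{xy}=\alpha_x$ for each link, and $m=\|a\|\leq\Delta n$. Factorials and binomial coefficients of matrices are products over the entries. Consider
\[
a!\,\Big(\sum_Ve^{\gamma f(V)}\frac{z^V}{V!}\Big)\Big(\sum_{\bar V}e^{\gamma g(\bar V)}\frac{\bar z^{\,a-\bar V}}{(a-\bar V)!}\Big).
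\]
Here $V\in\N^{\mc E}$ has row sums $\alpha$, while $\bar V\in\N^{\mc E}$ satisfies $\bar V\leq a$, $\|\bar V\|=n$ and $\bar V_y\leq\beta_y$ for all $y$. By concavity, (L4) and (L1), this polynomial is Lorentzian of degree $m$. Polarize $z_{xy}$ and $\bar z_{xy}$ into $a_{xy}$ variables each, and pair the copies into $a_{xy}$ slots. For a set $S$, let $V_{xy}$ count the copies of $z_{xy}$ in $S$, and $\bar V_{xy}$ the copies of $\bar z_{xy}$ not in $S$. The coefficient of $S$ is
\[
F(S)=e^{\gamma(f(V)+g(\bar V))}\,\frac{\bar V!}{V!}\binom aV^{-1}
\]
if $V$ and $\bar V$ satisfy the constraints above, and zero otherwise.

On $\mc T$ we have $V=\bar V$, and the sets lying over $W\in\mc W$ have total weight $w(W)$. On $\mc S$ we have $\|V-\bar V\|\leq2$ and $\|V\|=\|\bar V\|$. So if $S\in\mc S$ and $F(S)>0$, then $V$ belongs to the set $\mc V$ of nonnegative integer matrices with row sums $\alpha$ that exceed the capacities by at most one atom in total.

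\emph{Repair.} Define $R:\mc V\to\mc W$ as the identity on $\mc W$. If $V$ overloads $y$, delete an atom from $y$. In the resulting partial allocation, take a shortest chain $C$ from $y$ to a resource that is not full, and put $R(V)=V+C$. By Lemma \ref{depth}, $C$ has length at most $r$.

At most $m^2\binom aV$ sets of $\mc S$ lie over $V$. Those of positive weight have $\bar V!/V!\leq n$ and $f(V)+g(\bar V)\leq\Psi(R(V))+(4r+2)L$. Their total weight is therefore at most $K^{O(r)}w(R(V))$. Each set has at most $m^2$ neighbors. Neighbors of positive weight lie over matrices that are equal or differ by one transfer; in the second case we write $V\sim V'$. Apply Proposition \ref{transport} to $S\mapsto u(R(V))$, extended arbitrarily to sets of weight zero:
\begin{equation}\label{lift}
\sum_Ww(W)(u(W)-\bar u)^2\leq K^{O(r)}\sum_{V\sim V'}w(R(V))\big(u(R(V))-u(R(V'))\big)^2.
\end{equation}

\emph{Routing.} Call an integer matrix \emph{small} if its entries lie in $[-5,5]$ and its support is covered by four walks of $2r$ links in $\mc B$. A small matrix has norm at most $40r$. There are at most $(2|\mc X|\Delta^{2r})^4\,11^{8r}=K^{O(r)}$ of them.

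For $V\sim V'$, the difference $R(V')-R(V)$ is a signed sum of two chains and one transfer. Its entries lie in $[-3,3]$, and its decomposition (\ref{decomp}) has total length at most $2r+1$. Execute the terms one after another by Lemma \ref{rotate}. This gives a route in $\mc W$ from $R(V)$ to $R(V')$ with at most $(2r+1)^2$ steps. The auxiliary chain of each cycle is undone before the next term begins. Hence $\hat W-R(V)$ is small for every state $\hat W$ on the route.

It follows that $w(R(V))\leq e^{80\gamma Lr}w(\hat W)$. Also, the pair $(V,V')$ is determined by $\hat W$ and the three small matrices $\hat W-R(V)$, $R(V)-V$ and $V'-V$. So the routes use each step at most $K^{O(r)}$ times in all. Cauchy--Schwarz along the routes turns (\ref{lift}) into the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Assume (\ref{slack}), and put
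\[
T=p^{-1}(K^r/\nu)^c,\qquad K=\Delta e^{\gamma L},\qquad r=\lfloor3\eps^{-1}\log_2(2+\eps n)\rfloor .
\]
For every initial state, every integer $k\geq1$ and every $t\geq kT$:
\begin{enumerate}
\item for every $\Psi$, $\mathbb P(W(t)\notin\mc W)\leq2^{-k}$;
\item for concave $\Psi$, the law of $W(t)$ is within $2^{-k}$ of $\mu_\gamma$ in total variation.
\end{enumerate}
For the single-atom family, the factor $p^{-1}$ can be omitted.
\end{theorem}
\begin{proof}
The first claim follows from Proposition \ref{complete}, Markov's inequality and the Markov property.

For the second, let $u$ be supported on $\mc W\times\{0,1\}^{\mc X}$, with $\rho$-mean zero. Then $\mc A(u)=0$. If $\tilde u(W)$ is the $\pi$-mean of $u_W$, we have
\[
\sum_s\rho(s)u(s)^2=\sum_Ww(W)\tilde u(W)^2+\sum_Ww(W)\operatorname{Var}_\pi(u_W).
\]
By Proposition \ref{poincare} and Jensen's inequality, the first sum is at most $K^{O(r)}\mc D_0(u)$. Since $\pi$ is a product measure, $\operatorname{Var}_\pi(u_W)\leq\sum_i|\nabla_iu_W|^2$, so (\ref{switch}) bounds the second. By Lemma \ref{onoff}, the spectral gap $\lambda$ satisfies $1/\lambda\leq p^{-1}(K^r/\nu)^{O(1)}$. By reversibility and (\ref{Gamma}), a process started in $\mc W$ is within $e^{\Gamma-\lambda t}$ of equilibrium at time $t$. Use the first claim on $[0,t/2]$ and this bound on $[t/2,t]$, and increase $c$. The last assertion follows from $p\geq K^{-8}$.
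\end{proof}

\begin{corollary}
Assume (\ref{slack}), let $\Psi$ be concave and $\delta>0$, and run the single-atom algorithm with $\gamma=2\delta^{-1}\log\Delta$. At every time after
\[
k\,\nu^{-O(1)}(2+\eps n)^{O((1+L/\delta)(\log\Delta)/\eps)},
\]
the state is an allocation with $\Psi\geq\Psi^*-\delta n$, with probability at least $1-2^{-k}-\Delta^{-n}$.
\end{corollary}
\begin{proof}
As $|\mc W|\leq\Delta^n$, we have $\mu_\gamma(\Psi<\Psi^*-\delta n)\leq\Delta^ne^{-\gamma\delta n}=\Delta^{-n}$. Apply Theorem \ref{main}.
\end{proof}

\noindent{\bf Remark:} The proof of Theorem \ref{main} uses only that all depths are at most $r$ and that $n\leq K^r$. Thus, whenever all depths are bounded by an absolute constant, the time of the single-atom algorithm is polynomial in $n$, $K$ and $1/\nu$, however small the slack.

\subsection{Scalability}

A nearly optimal value is reached much earlier than the Gibbs measure. In this subsection, $\Psi$ has the form (\ref{sep}) and $\alpha_x,\beta_x\leq b$ for all $x$. Constants $c$ depend only on $\Delta,b,L,\eps,\nu$. Constants $c_j$ may also depend on an integer $j\geq1$, and constants $C$ on both $j$ and $\gamma$. None depends on $n$, and their values may change from line to line.

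A \emph{pattern} is a sequence of at most $5j^2$ transfers together with a marked link, such that all links involved form a connected subgraph of $\mc B$. Each link occurs in at most $c_j$ patterns, so there are at most $c_jn$ patterns. Among those that can be executed as steps from $W$, let $B_1(W)$ count the ones that leave the marked link open. Let $B_2(W)$ count the ones that raise $\Psi$ by at least $1/j$.

\begin{lemma}\label{local}
For every $W\in\mc W_p$,
\begin{align*}
n-\|W\|&\leq n(1+\eps)^{-j}+bB_1(W),\\
\Psi^*-\Psi(W)&\leq2L(n-\|W\|)+c\big(j^{-1}+j^2(1+\eps)^{-j}\big)n+c_jB_2(W).
\end{align*}
\end{lemma}
\begin{proof}
Call a resource \emph{deep} if its depth exceeds $j$. By Hall's condition and Lemma \ref{depth}, the users with only deep neighbors own at most $n(1+\eps)^{-j}$ atoms. Every other user with $W^x<\alpha_x$ gives a pattern counted by $B_1$, marked at one of its own links. This proves the first bound.

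Delete atoms from an optimal allocation to obtain $W'$ with the row sums of $W$. Then $\Psi^*-\Psi(W')\leq2L(n-\|W\|)$. Decompose $W'-W$ as in (\ref{decomp}); the total length is at most $n$. By concavity and the agreement of signs,
\[
\Psi(W')-\Psi(W)\leq\sum_i\big(\Psi(W+C_i)-\Psi(W)\big).
\]
Give the arcs $x\to y$ and $y\to x$ the \emph{gains} $\phi_{xy}(W_{xy}\pm1)-\phi_{xy}(W_{xy})$, respectively. The total gain of a cycle equals its effect on $\Psi$. For a chain, the two differ by at most $2L$.

Each $C_i$ of length at most $2j^2$ is a \emph{whole piece}, with value $\Psi(W+C_i)-\Psi(W)$. Divide every longer $C_i$ into chains with lengths in $[j^2,2j^2]$. These are the \emph{cut pieces}, and their value is their gain. There are at most $n/j^2$ cut pieces, so the values add up to at least $\Psi(W')-\Psi(W)-2Ln/j^2$. Each value is at most $cj^2$. A resource lies on at most $2b$ terms $C_i$, hence on at most $4b$ pieces.

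By Lemma \ref{depth}, the pieces containing a deep resource contribute at most $cj^2(1+\eps)^{-j}n$. Whole pieces of value at most $1/j$ and cut pieces of value at most $(4L+3)j$ contribute at most $cn/j$. It remains to show that at most $c_jB_2(W)$ pieces are left. For this it suffices to find, within distance $2j$ of each of them in $\mc B$, a pattern counted by $B_2$.

For a whole piece, Lemma \ref{rotate} provides the pattern. Extend a cut piece by a shortest chain from its end to a resource that is not full. The extension has at most $2j$ arcs. The resulting walk in $\mc H_W$ avoids deep resources and has gain greater than $(2L+3)j$. Loop erasure splits it into a chain with the same end and at most $2j$ loops. Loops with two arcs have nonpositive gain by concavity, and the other loops are cycles. So the separate effects on $\Psi(W)$ of the chain and the cycles add up to more than $3j$, and one of them is at least $1$. Lemma \ref{rotate} executes that part in at most $2j^2+3j$ steps.
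\end{proof}

\begin{theorem}\label{scale}
Fix $\Delta,b,L,\eps,\nu$ and $\delta>0$. There is $\gamma_0$ such that, for each $\gamma\geq\gamma_0$, there is $T_0$ with the following property. For every network and separable concave objective with these parameters, every admissible family, every initial state and all $t\geq T_0$,
\[
\E\|W(t)\|\geq(1-\delta)n,\qquad\E\Psi(W(t))\geq\Psi^*-\delta n.
\]
\end{theorem}
\begin{proof}
By continuity we may take an initial law of full support. Let $q_t$ be the law of the process, and put
\[
u_t=\sqrt{q_t/\rho},\qquad H(t)=\sum_sq_t(s)\log\frac{q_t(s)}{\rho(s)},\qquad M(t)=n-\E\|W(t)\|.
\]
The number $H(t)+\gamma\E\Psi(W(t))$ lies between $-\log|\mc W_p|$ and $-\log\min\pi$. Hence
\begin{equation}\label{free}
\big|H(t)+\gamma\E\Psi(W(t))\big|\leq cn.
\end{equation}

We have $H'(t)=\sum_{s\neq s'}q_t(s)\Lambda_{ss'}\log(u_t(s')^2/u_t(s)^2)$. The reversible transitions contribute at most $-\mc D(u_t)$, because $(x^2-y^2)\log(x^2/y^2)\geq(x-y)^2$. For allocation moves, use $\log z\leq z/R+\log R$, with any $R\geq1$. At most $cn$ such moves enter a given state $s'$, and each has $\Lambda_{ss'}\rho(s)/\rho(s')\leq C$. So they contribute at most $Cn/R+\mc A(u_t)\log R$. Since $\mc A(u_t)$ is the expected rate of allocation moves, its integral over $[t_1,\infty)$ is at most $M(t_1)$. Therefore
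\begin{equation}\label{entropy}
H(t_2)-H(t_1)+\int_{t_1}^{t_2}\mc D(u_t)\,dt\leq\frac{Cn(t_2-t_1)}R+M(t_1)\log R.
\end{equation}
With $R=T\geq2$ and (\ref{free}), this gives $\int_0^T(\mc D+\mc A)(u_t)\,dt\leq Cn\log T$.

The probability that $W(t)=W$ is $w(W)|(u_t)_W|^2$. Sum (\ref{path}), with weights $w(W)$, over all $W$ and all patterns counted by $B_1(W)$ or by $B_2(W)$. For a given pattern, the state after $i$ steps determines $W$, and each link belongs to at most $c_j$ patterns. For $B_2$, moreover, the final state $W_l$ has $w(W)\leq e^{-\gamma/j}w(W_l)$. We obtain
\[
\E B_1(W(t))\leq C(\mc D_0+\mc A_0)(u_t),\qquad\E B_2(W(t))\leq c_je^{-\gamma/j}n+C\mc D_0(u_t).
\]
Since $1/p\leq C$, Lemma \ref{onoff} shows that the average of $(\mc D_0+\mc A_0)(u_t)$ over $[0,T]$ is at most $Cn(\log T)/T$.

The function $M$ is nonincreasing, so Lemma \ref{local} gives $M(T)/n\leq(1+\eps)^{-j}+C(\log T)/T$ for every $j$. For each fixed $\gamma$, therefore, $M(T)/n\to0$ uniformly in the network and the initial law. This proves the first claim.

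Now use the second bound of Lemma \ref{local}. Choose $j$ large, then $\gamma_0$ large, and then $T$ large in terms of $\gamma\geq\gamma_0$. The average of $\E\Psi$ over $[0,T]$ is then at least $\Psi^*-\delta n/2$. By the Markov property, the same holds on every interval of length $T$. Given $t\geq T$, choose $t_1\in[t-T,t]$ with $\E\Psi(W(t_1))\geq\Psi^*-\delta n/2$. Apply (\ref{entropy}) on $[t_1,t]$ with $R=CT$:
\[
H(t)-H(t_1)\leq n+M(t-T)\log(CT).
\]
The right side is at most $2n$ once $t$ exceeds a suitable $T_0$, independent of the network. By (\ref{free}), $\E\Psi(W(t))\geq\E\Psi(W(t_1))-cn/\gamma$. This proves the second claim, provided that $\gamma_0\geq2c/\delta$.
\end{proof}

\section{Examples}\label{examples}

Our first example shows that both parts of Theorem \ref{main} fail at time $K^{r/96}$, already for a linear objective. The exponent therefore has the right order in $\eps$, $\Delta$ and $\gamma L$ simultaneously.

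\begin{example}
Fix integers $d\geq256$, $\ell\geq1$ and $h\geq\log_2d$, and put $k=\ell h$. Take a rooted tree with all leaves at level $k$. The vertices at levels $\ell,2\ell,\dots,(h-1)\ell$ have two children. All other non-leaves, including the root $o$, have one.

Vertex $v$ carries $m_v$ resources of capacity one. We take $m_o=3d$, $m_v=7d$ if $v$ has two children, and $m_v=4d$ otherwise. Each $v\neq o$ also carries $4d$ users with one atom each. Such a user is linked \emph{up} to all resources of the parent of $v$, and \emph{down} to one resource of $v$, different for different users. We may take $\Delta=8d+1$, and $n=4d\ell(2^h-1)\leq4d\,2^k$. An atom earns $L$ if stored up and $L/2$ if stored down.

The network has slack $\eps=1/(4\ell)$. To see this, give each user the mass $1+\eps$. Let $i\in\{1,\dots,\ell\}$ be the level of $v$ modulo $\ell$. Its users send a total of $d(2+i/\ell)$ down, in equal shares, and the remaining $d(2-(i-1)/\ell)$ up. The load is $2d$ at the root, $3d$ at a leaf, and $m_v$ elsewhere. Mass sent up can be spread freely over the resources of the parent. So this is a feasible fractional allocation, which implies (\ref{slack}). Since $2+\eps n\leq2^{2h}$, we have $r\leq24k$.

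Let $\theta$ be the Gibbs probability that the root has a free place. Let $j_v$ be the number of users of $v$ that store down. The number of free places at a non-leaf $v\neq o$ is
\[
\eta_v=\sum_{v'\text{ child of }v}(j_{v'}-d)-(j_v-d),
\]
and $\eta_o=j_{v'}-d$ for the child $v'$ of the root. The allocations with given $(j_v)$ have total weight proportional to
\[
\prod_{v\neq o}\binom{4d}{j_v}e^{-\gamma Lj_v/2}\prod_{v\text{ not a leaf}}\frac{(m_v-j_v)!}{\eta_v!}.
\]
If $\eta_o>0$, the inequalities $\eta_v\geq0$ yield a path from the child of the root to a leaf along which $j_v>d$. Decrease $j_v$ by one on this path. Then $\eta_o$ decreases and the other $\eta_v$ are unchanged. Each non-leaf on the path multiplies the weight by
\[
\frac{j_v(m_v-j_v+1)}{4d-j_v+1}\,e^{\gamma L/2}\geq de^{\gamma L/2},
\]
and the leaf multiplies it by at least $1/3$. A vector has at most $2^{h-1}$ preimages, one for each leaf. Hence $\theta\leq3\cdot2^{h-1}(de^{\gamma L/2})^{1-k}$. Using $d/4\geq\sqrt\Delta$, $96d\leq\Delta^{3/2}$ and $k\geq8$, we find
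\[
4n\theta\leq96d\,(de^{\gamma L/2}/4)^{1-k}\leq K^{2-k/2}\leq K^{-r/96}.
\]

In equilibrium, the set $\{\eta_o>0\}$ is entered at the same rate as it is left, which is at most $n\theta$. It is therefore visited by time $t=K^{r/96}$ with probability at most $\theta(1+nt)\leq1/2$. So from some initial state the root stays full until time $t$ with probability at least $1/2$. On this event the contents of its resources never change. By symmetry, those contents have Gibbs probability at most $1/(3d)!$. The distance from $\mu_\gamma$ at time $t$ thus exceeds $1/4$.

Now add one user, with one unallocated atom, linked to the resources of the root. The slack and the bound $r\leq24k$ are preserved. The other users behave as before until the root has a free place. So the allocation is incomplete at time $t$ with probability at least $1/2$.

Fixing $d,h$ and letting $\ell\to\infty$ gives times $e^{\Omega(n)}$ under the strict Hall condition, with bounded degrees, even when $L=0$.
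\end{example}

The second example shows that concavity is needed, even within the family (\ref{quad}) and at any fixed noise level.

\begin{example}
Fix $\gamma>0$. Take cubic expanders on $2q$ vertices, in which every bisection cuts at least $\kappa q$ edges for a fixed $\kappa>0$. Let $a$ be a large odd integer. Each vertex $v$ has two resources $v^+,v^-$ of capacity $2(a+3)$, and a large user with $a$ atoms linked to both. Each edge $uv$ has two small users with one atom, linked to $\{u^+,v^-\}$ and $\{u^-,v^+\}$. Then $\Delta=4$ and the slack is $1$.

Take (\ref{quad}) with $C^{agg}=C_y^{con}=1$. If $y$ holds $k_y$ atoms of its large user and $s_y$ atoms of small users, then on $\mc W$, up to an additive constant,
\[
\Psi=-2\sum_yk_ys_y-\sum_ys_y^2.
\]
Placing all large users on the plus side and all small users on the minus side gives $-18q$. Call $v$ positive if $k_{v^+}>a/2$, and call an allocation balanced if exactly $q$ vertices are positive. Each edge between a positive and a nonpositive vertex has a small user that must share a resource with more than $a/2$ atoms of a large user. So a balanced allocation has value at most $-\kappa aq$, and
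\[
\mu_\gamma(\text{balanced})\leq(a+1)^{2q}\,2^{6q}e^{-\gamma(\kappa a-18)q}\leq e^{-q}
\]
if $a$ is large enough in terms of $\gamma$ and $\kappa$. A move changes the number of positive vertices by at most one, and the two possible majorities are symmetric. The equilibrium argument of the previous example now shows that the distance from $\mu_\gamma$ can exceed $1/4$ for a time $e^{\Omega(q)}$. As $n=(2a+6)q$, this is exponential in $n$.
\end{example}

\section{Conclusions}\label{concl}

We have characterized the networks on which the algorithm of \cite{FF} converges to the optimum. We have also determined its worst-case completion time and, for concave objectives, its worst-case mixing time, up to a constant factor in the exponent. That constant has not been optimized, nor have the constants in Theorem \ref{scale}, so the bounds describe growth rates rather than practical running times. It remains open whether Theorem \ref{scale} extends to concave objectives that are not separable.

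\begin{thebibliography}{99}
\bibitem{BH} P. Br\"and\'en and J. Huh, Lorentzian polynomials, \emph{Ann. of Math.} 192 (2020).
\bibitem{CL} X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724.
\bibitem{CVY} X. Chen, E. Vigoda and X. Yang, Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows, preprint, 2026.
\bibitem{DM} A. L. Dulmage and N. S. Mendelsohn, Coverings of bipartite graphs, \emph{Canad. J. Math.} 10 (1958).
\bibitem{FF} F. Fagnani and B. Franci, A game theoretic approach to a network allocation problem, arXiv:1809.07637.
\bibitem{FFG} F. Fagnani, B. Franci and E. Grasso, A game theoretic approach to a peer-to-peer cloud storage model, arXiv:1607.02371.
\bibitem{GK} D. Gamarnik and D. Katz, A deterministic approximation algorithm for computing a permanent of a 0,1 matrix, arXiv:math/0702039.
\bibitem{Ho} R. Holley, Free energy in a Markovian model of a lattice spin system, \emph{Comm. Math. Phys.} 23 (1971).
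\bibitem{HRT} T. Hutchcroft, O. Rospuskova and O. Tamuz, Local coordination and the geometry of social networks, arXiv:2602.12571.
\bibitem{Ito} T. Ito, E. Demaine, N. Harvey, C. Papadimitriou, M. Sideri, R. Uehara and Y. Uno, On the complexity of reconfiguration problems, \emph{Theoret. Comput. Sci.} 412 (2011).
\bibitem{JS} M. Jerrum and A. Sinclair, Approximating the permanent, \emph{SIAM J. Comput.} 18 (1989).
\bibitem{JV} M. Jerrum and U. Vazirani, A mildly exponential approximation algorithm for the permanent, \emph{Algorithmica} 16 (1996).
\bibitem{Kl} P. Kleer, Sampling from the Gibbs distribution in congestion games, arXiv:2105.12982.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, arXiv:2405.20849.
\bibitem{MOK} A. Maddux, R. Ouhamma and M. Kamgarpour, Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games, arXiv:2405.15497.
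\bibitem{Mu} K. Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.
\bibitem{OA} OpenAI, Approximate counting of common bases of two matroids, preprint, github.com/openai/math, 2026.
\bibitem{SS} D. Shah and J. Shin, Dynamics in congestion games, \emph{Proc. ACM SIGMETRICS}, 2010.
\bibitem{Wd} R. Wdowinski, Hall's theorem for reconfigurations and higher dimensional topological connectedness, arXiv:2511.04863.
\end{thebibliography}

\end{document}
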